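\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On Existence of Worst-Case Latency Optimal Codes with Constant-Factor Average Latency in Metric Geo-Distributed Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the storage of $k$ files on $n$ geographically separated nodes, each with room for one file. A node retrieves a file by contacting other nodes, and its latency is set by the round-trip times (RTTs) to them. Acharya, Kumar and Cadambe showed that an uncoded scheme meets the lower bounds on both per-node worst-case latency and average latency exactly when an associated graph is $k$-colorable. This paper gives guarantees that need no coloring condition. If the RTTs obey the triangle inequality, then over any sufficiently large field there is a scalar MDS code that, at every node, meets the worst-case bound exactly and the average bound within a factor of $4$. For worst-case optimal codes, no factor below $3$ can be guaranteed at every node. For the system average, none below $3$ can be guaranteed with scalar linear codes, and none below $2$ with arbitrary codes. Under the same assumptions, a second MDS code lets every node decode $m$ files within $3$ times the RTT needed to reach its $\lceil (k+m)/2\rceil$ closest nodes, for all $m$ at once. Here the factor $3$ is best possible. The number of nodes is best possible for MDS codes, and within one of best possible for all worst-case optimal codes.
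\end{abstract}

\section{Introduction}
\label{sec:intro}
A geo-distributed storage system keeps its data in several data centers (nodes), so that clients in different parts of the world can be served quickly. A node usually has room for only part of the data. It must fetch the rest from other nodes, and the round-trip times (RTTs) to those nodes then decide how long its clients wait. Storing linear combinations of files in place of copies can shorten this wait \cite{cadambe}.

Acharya, Kumar and Cadambe \cite{akc} formulated this problem for $k$ files and nodes of unit capacity. They considered the worst-case latency at each node, and the latency averaged over nodes and files. Since $m$ files cannot be decoded from fewer than $m$ nodes, both quantities have lower bounds in terms of the RTTs from each node to its $k$ closest nodes. Their main theorem says that an uncoded scheme meets both bounds if and only if an \emph{extended graph} of the network is $k$-colorable. They also gave binary worst-case optimal codes when the chromatic number is $k+1$, and left open the minimization of average latency among worst-case optimal codes.

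When the coloring condition fails, any maximum distance separable (MDS) code still meets the worst-case bound. Its average latency, however, can be about $k$ times the lower bound. The next two examples suggest that most of this loss, though not all of it, is due to a poor choice of generator matrix.

\begin{example}
\label{ex:rs}
Take several regions of $k-1$ nodes each, with a small RTT $\epsilon$ inside a region and RTT $1$ between regions. The lower bound on average latency is $((k-2)\epsilon+1)/k$. With a Cauchy generator matrix, no file can be decoded from fewer than $k$ nodes, and the average latency is $1$.

Now store the evaluations of $p(x)=W_1+W_2x+\dots+W_kx^{k-1}$, where $W_1,\dots,W_k$ are the files. Following the coset idea of Tamo and Barg \cite{tamo}, let the evaluation points of each region be a coset of a multiplicative subgroup of order $k-1$. These are the roots of some $x^{k-1}-a$, so the region can compute
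\[
p(x) \bmod (x^{k-1}-a)=(W_1+aW_k)+W_2x+\dots+W_{k-1}x^{k-2}.
\]
This code is also MDS, but its average latency is at most $((k-2)\epsilon+2)/k$.
\end{example}

\begin{example}
Let the regions have $k/2$ nodes each. In an MDS code, the contents of two regions are independent, so no file can be decoded inside both. If there are more than $k$ regions, some region decodes nothing on its own. Its nodes have average latency $1$, about twice their lower bound.
\end{example}

In a general network, the neighborhoods of the nodes overlap and occur at many scales. This paper shows that the loss is nevertheless bounded by a constant whenever the RTTs obey the triangle inequality and the field is large enough. Exact worst-case optimality can then be combined with an average latency of at most $4$ times the lower bound, at every node. The best constant of this kind is at least $3$, and we do not close the gap between $3$ and $4$. We also bound the time that a node needs to decode its first $m$ files, and this bound is tight for MDS codes.

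Several works have followed \cite{akc}. Non-uniform demands are treated for uncoded schemes in \cite{akcPref}. Pathegama and Cadambe \cite{pc} showed that it is NP-complete to decide whether the lower bounds can be met, for each fixed $k\ge3$. They also showed that the bounds are met on trees, certain cycles, and unit-weight graphs of large minimum degree, and they list approximation in the coded regime as a goal. As summarized in \cite{pc}, the paper \cite{akcChrom} studies worst-case optimal codes of low average latency. In the literature on uncoded placement in metric networks, a factor of $3$ is known for worst-case latency \cite{ko,khuller} and for average latency \cite{etesami}. Such placements give up worst-case optimality, as uncoded schemes in general must. We are not aware of an earlier constant-factor guarantee for worst-case optimal codes on all metric networks.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:codes} describes the codes. Section~\ref{sec:app} applies them to a network on which no uncoded scheme is worst-case optimal, and Section~\ref{sec:conc} lists open questions. The proofs are in the Appendix.

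\section{System Model and Problem Formulation}
\label{sec:model}
We use the model of \cite{akc}. A network $\cG$ has a set $\cN$ of $n\ge k$ nodes and symmetric RTTs $\tau(i,j)\ge0$, with $\tau(i,i)=0$. We call $\cG$ \emph{metric} if $\tau$ obeys the triangle inequality. This holds automatically when $\tau(i,j)$ is the length of a least-RTT path, as in \cite{pc} and in the multi-hop setting of \cite{akc}. We write $[k]=\{1,\dots,k\}$, $x^+=\max\{x,0\}$, and $w(S)=\sum_{v\in S}w(v)$.

\begin{defn}[Storage code]
The files $W_1,\dots,W_k$ are independent and uniform on a finite alphabet $\cA$ with $|\cA|\ge2$. A \emph{code} stores at each node $i$ a function $X_i\in\cA$ of the files. It is \emph{scalar linear} if $\cA$ is a field $\cF$ and each $X_i$ is an $\cF$-linear combination of the files. A set $S$ of nodes \emph{determines} $W_j$ if $W_j$ is a function of $X_S=(X_i:i\in S)$. A code is \emph{MDS} if every set of $k$ nodes determines all the files.
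\end{defn}

Thus a general code may be nonlinear and may use any sub-packetization. All the codes that we construct are scalar linear.

\subsection{Latency Metrics and Lower Bounds}
The latency $l^{(i)}_j$ is the least $L\ge0$ for which the nodes within RTT $L$ of $i$ determine $W_j$. Let $l^{(i)}_{(1)}\le\dots\le l^{(i)}_{(k)}$ be these latencies in sorted order, and put
\[
L^{(i)}_{max}=l^{(i)}_{(k)},\qquad L^{(i)}_{avg}=\frac1k\sum_{j\in[k]}l^{(i)}_j,\qquad L_{avg}=\frac1n\sum_{i\in\cN}L^{(i)}_{avg}.
\]
For each $i$, fix an ordering of $\cN$ by nondecreasing RTT from $i$, beginning with $i$. Let $0=\lambda^{(i)}_0\le\lambda^{(i)}_1\le\cdots$ be the corresponding RTTs, and let $N_i(s)$ be the set of the first $s$ nodes. Define
\[
N_i=N_i(k),\qquad \rho_i=\lambda^{(i)}_{k-1},\qquad f_i=\frac1k\sum_{v\in N_i}\tau(i,v),\qquad \Lambda=\frac1n\sum_{i\in\cN}f_i .
\]
Every $v\notin N_i$ has $\tau(i,v)\ge\rho_i$, and at most $k-1$ nodes have $\tau(i,v)<\rho_i$. In a metric network $\rho_i\le\tau(i,j)+\rho_j$, because all $k$ nodes of $N_j$ lie within that RTT of $i$.

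\begin{prop}[{\cite[Proposition 1 and its proof]{akc}}]
Every code satisfies $l^{(i)}_{(m)}\ge\lambda^{(i)}_{m-1}$ for all $i$ and $m$. Hence
\begin{equation}
\label{eq:lb}
L^{(i)}_{max}\ge\rho_i,\qquad L^{(i)}_{avg}\ge f_i,\qquad L_{avg}\ge\Lambda .
\end{equation}
\end{prop}

A code is \emph{worst-case optimal} if $L^{(i)}_{max}=\rho_i$ for every $i$. The \emph{nearest-neighbor graph} $\cG_{k-1}$ has an edge into $i$ from every other node of $N_i$, and a code is \emph{admissible} on $\cG_{k-1}$ if each $N_i$ determines all the files. MDS codes are admissible, and admissible codes are worst-case optimal.

\section{Main Result}
\label{sec:main}
The extended graph of \cite{akc} joins two nodes when they lie in a common set $N_i$. By \cite[Theorem III.1]{akc}, an admissible uncoded scheme exists if and only if this graph is $k$-colorable, and such a scheme has equality throughout \eqref{eq:lb}. The following theorems apply whatever the chromatic number is. Let
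\[
q_0=n\left(\binom nk+2\right).
\]

\begin{theorem}[Average Latency]
\label{thm:avg}
On every metric network, and over every finite field with more than $q_0$ elements, there is a scalar linear MDS code such that
\[
L^{(i)}_{max}=\rho_i\quad\text{and}\quad L^{(i)}_{avg}\le 4f_i\qquad\text{for every node } i.
\]
In particular, $L_{avg}\le4\Lambda$.
\end{theorem}
\begin{proof}
The code is given in Section~\ref{sec:avgcode} and analyzed in Appendix~\ref{app:avg}.
\end{proof}

This solves, up to a factor of $4$ on metric networks, the problem of finding an average-latency optimal code on $\cG_{k-1}$ posed in \cite[Section IV]{akc}. A different code controls each of the sorted latencies separately.

\begin{theorem}[Latency Profile]
\label{thm:profile}
On every metric network, and over every finite field with more than $q_0$ elements, there is a scalar linear MDS code such that
\begin{equation}
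\label{eq:profile}
l^{(i)}_{(m)}\le\min\left\{\rho_i,\;3\lambda^{(i)}_{\lceil (k+m)/2\rceil-1}\right\}\qquad\text{for every node $i$ and every } m\in[k].
\end{equation}
\end{theorem}
\begin{proof}
The code is given in Section~\ref{sec:profilecode} and analyzed in Appendix~\ref{app:profile}.
\end{proof}

We next show how much room these results leave. The MDS property is assumed below only where it is mentioned.

\begin{theorem}[Converse]
\label{thm:conv}
Let $C>0$ and $0<\delta<1/2$.
\begin{itemize}
\item[(a)] Let $m\in[k]$ and $s\ge1$, with $2s\le k+m-2$. There is a metric network on which every worst-case optimal code has a node $i$ with $l^{(i)}_{(m)}>C\lambda^{(i)}_{s-1}$. For MDS codes, the same holds when $2s\le k+m-1$.
\item[(b)] For some $k$, there is a metric network on which every worst-case optimal code has a node $i$ with
\[
L^{(i)}_{avg}\ge(3-\delta)f_i\qquad\text{and}\qquad l^{(i)}_{(m)}\ge3\lambda^{(i)}_{\lceil (k+m)/2\rceil-1}>0\quad\text{for all }\delta k\le m\le(1-\delta)k .
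\]
\item[(c)] For some $k$, there is a metric network with $\Lambda>0$ on which every worst-case optimal code has $L_{avg}\ge(2-\delta)\Lambda$, and every worst-case optimal scalar linear code has $L_{avg}\ge(3-\delta)\Lambda$.
\item[(d)] For infinitely many $k$, there is a non-metric network with $\Lambda>0$ on which every worst-case optimal scalar linear code has $L_{avg}\ge k\Lambda/6$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

By (b), the factor $3$ in \eqref{eq:profile} cannot be lowered. By (a), the index in \eqref{eq:profile} cannot be lowered for MDS codes, even if $3$ is replaced by a larger constant. For arbitrary worst-case optimal codes, it cannot be lowered when $k+m$ is even, and cannot be lowered by more than one when $k+m$ is odd. Part (d) shows that Theorem~\ref{thm:avg} needs the triangle inequality.

\begin{remark}
\label{rem:cap}
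Theorems~\ref{thm:avg} and \ref{thm:profile} allow distinct nodes to be at RTT zero. They therefore cover data centers of unequal integer capacities, once each center is split into unit-capacity nodes as in \cite{akcPref}. The field size requires symbols of only $O(k\log n)$ bits.
\end{remark}

\section{MDS Storage Schemes on $\cG_{k-1}$}
\label{sec:codes}
Both constructions first decide which sets of fewer than $k$ nodes are to determine which files. A common step then turns these decisions into a code.

\begin{defn}[Recovery plan]
A \emph{recovery plan} is a finite list of pairs $(R,j)$, with $R\subseteq\cN$ and $j\in[k]$. A code \emph{realizes} the plan if $R$ determines $W_j$ for every listed pair. For a sublist $Y$, let $R(Y)$ be the union of its node sets, and let $J(Y)$ be the set of its file indices.
\end{defn}

\begin{prop}
\label{prop:plan}
Suppose that every nonempty sublist $Y$ of a recovery plan has a partition $Y_1,\dots,Y_t$, together with sets $S_1,\dots,S_t\subseteq R(Y)$ of size at most $k-1$ and weights $w_a:S_a\to[0,2]$, such that:
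\begin{itemize}
\item[(i)] the pairs in each $Y_a$ have distinct file indices;
\item[(ii)] $w_a(v)+w_b(v)\le2$ whenever $a\ne b$ and $v\in S_a\cap S_b$;
\item[(iii)] $|Y_a|<w_a(S_a)-(k-1)$ for each $a$.
\end{itemize}
Then over every finite field $\cF$ with $|\cF|>q_0$, some scalar linear MDS code realizes the plan.
\end{prop}
\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

Informally, a set of total weight $k+m$ can be made to determine $m$ files. A node may give weight $2$ to one set, or weight $1$ to any number of sets. In Example~\ref{ex:rs}, a region has weight $2(k-1)$ and determines $k-2$ files.

The proof applies Hall's theorem to a generic parity-check matrix. This method is classical \cite{edmonds}, and \cite{dau,han} use conditions of Hall type for MDS codes with support constraints. Choosing the matrix entries at random fails with probability at most $q_0/|\cF|$. Both plans below can be computed in polynomial time, so the codes have randomized polynomial-time constructions.

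\subsection{Recovery Plan for Theorem~\ref{thm:profile}}
\label{sec:profilecode}
Call $(i,s)$ a \emph{request} if $k/2<s\le k-1$ and $3\lambda^{(i)}_{s-1}<\rho_i$. Start with an empty plan, and handle the requests in nondecreasing order of $\lambda^{(i)}_{s-1}$. For the request $(i,s)$:
\begin{itemize}
\item Let $E$ be the list of existing pairs whose node sets meet $N_i(s)$.
\item If $|E|<2s-k$, add $2s-k-|E|$ pairs $(N_i(s),j)$, using distinct file indices $j$ that do not occur in $E$.
\end{itemize}
Handling balls in order of radius, and serving a ball from earlier ones within three times its radius, is a standard device in facility location \cite{sta}. Here the quota $2s-k$ makes the outcome compatible with the MDS property.

\subsection{Recovery Plan for Theorem~\ref{thm:avg}}
\label{sec:avgcode}
Call a node $i$ \emph{clustered} if $\rho_i>4f_i$. Every other node satisfies Theorem~\ref{thm:avg} under any MDS code. The clustered nodes fall into well-separated classes.

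\begin{lem}
\label{lem:classes}
In a metric network, the clustered nodes can be partitioned into classes so that
\begin{align}
\tau(i,j)&<(\rho_i+\rho_j)/4 &&\text{if $i$ and $j$ are in the same class,}\label{eq:near}\\
\tau(i,j)&>0.7\max\{\rho_i,\rho_j\} &&\text{if $i$ and $j$ are in different classes.}\label{eq:far}
\end{align}
\end{lem}
\begin{proof}
See Appendix~\ref{app:classes}.
\end{proof}

Each class gives weight to the nodes near its members. Let
\[
\omega(\xi)=\begin{cases}\min\{2,\;3.1-6\xi\},&0\le\xi<1/2,\\ 0,&\xi\ge1/2,\end{cases}
\qquad\qquad d_i(v)=\min\{\tau(i,v),\rho_i\}.
\]
For a class $K$, a node $v\in\cN$ and a member $i\in K$, define
\[
w_K(v)=\max_{j\in K}\omega\!\left(\frac{\tau(j,v)}{\rho_j}\right),\qquad A_K=w_K(\cN)-k,\qquad b_i=4kf_i-(k-A_K)\rho_i .
\]
The class will have recovery sets for at least $A_K$ files. The number $b_i$ is the latency budget that node $i$ has left after paying $\rho_i$ for each of the other files.

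\begin{lem}
\label{lem:weights}
For distinct classes $K,K'$ and every node $v$, we have $w_K(v)+w_{K'}(v)\le2$. For each class $K$, at most $k-1$ nodes have $w_K(v)>0$, we have $0<A_K\le k-2$, and
\begin{equation}
\label{eq:budget}
\sum_{v\in\cN}\big(w_K(v)+(w_K(v)-1)^+\big)\,d_i(v)\le b_i\qquad\text{for every } i\in K .
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

The plan is obtained by doing the following for each class $K$.
\begin{itemize}
\item List the nodes of positive weight as $v_1,v_2,\dots$ in nondecreasing order of
\begin{equation}
\label{eq:beta}
\beta(v)=\max_{i\in K}\big(d_i(v)-b_i/A_K\big),
\end{equation}
and let $P_h=\{v_1,\dots,v_h\}$.
\item For $m=1,\dots,\lceil A_K\rceil$, add the pair $(P_h,m)$, where $h$ is the least index with $w_K(P_h)>k+m-1$.
\end{itemize}
The order \eqref{eq:beta} judges a node by the class member that it serves worst, relative to that member's budget. This is why one chain of sets serves all the members at once.

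\section{Application to a Data-Storage System}
\label{sec:app}
Consider $k=54$ files and $10$ regional data centers, each with room for $44$ files. Every pair of regions shares a relay site with room for one file, at an RTT of $50$ ms from both. All other RTTs between sites are $100$ ms. By Remark~\ref{rem:cap}, this is a metric network with $440$ regional nodes and $45$ relay nodes.

\noindent\textbf{Failure of Uncoded Schemes:} A relay has $\rho_i=50$ ms. In a worst-case optimal uncoded scheme, it must therefore find every file locally or in its two regions. Each region lacks at least $10$ files, and two regions can lack at most one file in common. This needs at least $10\cdot10-\binom{10}{2}=55$ files, so no such scheme exists.

\noindent\textbf{MDS Codes:} A regional node has $\rho_i=100$ ms and $f_i=550/54$ ms, so it is clustered. The classes are the regions. Each gives weight $2$ to its own nodes and weight $0$ to the rest, so the plan of Section~\ref{sec:avgcode} lets each region decode $88-54=34$ files locally. Proposition~\ref{prop:plan} also allows every region to give weight $1$ to its nine relays, which yields nine more files at $50$ ms. Table~\ref{tab:app} compares the results.

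\begin{table}[h]
\caption{Average latencies (ms) of three worst-case optimal MDS codes.}
\label{tab:app}
\centering
\begin{tabular}{||l|c|c||}
\hline
Scheme & $L^{(i)}_{avg}$ at a regional node & $L_{avg}$\\
\hline\hline
Cauchy generator matrix & $100$ & $95.4$\\
Plan of Section~\ref{sec:avgcode} & $\le37.1$ & $\le38.3$\\
Same plan, with relays added at weight $1$ & $\le28.8$ & $\le30.7$\\
\hline
Lower bound \eqref{eq:lb} & $10.2$ & $13.8$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
\label{sec:conc}
On a metric network and over a large enough field, exact worst-case optimality costs at most a factor of $4$ in the average latency of any node. The codes are MDS, so they also survive any $n-k$ node failures. The best constant lies in $[3,4]$ for the per-node average, and likewise for the system average of scalar linear codes. For the system average of arbitrary codes it lies in $[2,4]$. Finding these constants, and giving explicit constructions over small fields, remain open.

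\appendix

\subsection{Proof of Proposition~\ref{prop:plan}}
\label{app:plan}
\emph{1) Counting.} We first show that every nonempty sublist $Y$ satisfies
\begin{equation}
\label{eq:hall}
|Y|\le|R(Y)|\qquad\text{and}\qquad |Y|\le|J(Y)|+(|R(Y)|-k)^+ .
\end{equation}
If $t=1$, then $|Y|=|J(Y)|$ by (i), and $|Y|<2|S_1|-(k-1)\le|S_1|$ by (iii).

Let $t\ge2$, and consider a node $v$ that lies in exactly $p\ge1$ of the sets $S_a$. We claim that
\[
(t-1)\sum_{a:\,v\in S_a}w_a(v)\le t+(t-2)p .
\]
For $p=1$, this follows from $w_a(v)\le2$. For $p\ge2$, averaging (ii) over pairs shows that the sum is at most $p$, and the claim follows from $p\le t$. Summing over $v$ and using $|S_a|\le k-1$ gives
\[
(t-1)\sum_a w_a(S_a)\le t\,|R(Y)|+t(t-2)(k-1).
\]
By (i), $|J(Y)|\ge\max_a|Y_a|\ge|Y|/t$. With (iii), we get
\[
|Y|-|J(Y)|\le\frac{t-1}{t}|Y|<\frac{t-1}{t}\sum_aw_a(S_a)-(t-1)(k-1)\le|R(Y)|-(k-1).
\]
The two ends are integers, so $|Y|\le|J(Y)|+|R(Y)|-k$. Since $|J(Y)|\le k$, both parts of \eqref{eq:hall} follow.

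\emph{2) The code.} By \eqref{eq:hall}, the plan has at most $n$ pairs. Form an $n\times(n+k)$ matrix $H$, with a column for each node and for each file. Each pair $(R,j)$ gives a row with indeterminates in the columns of $R$ and of file $j$, and zeros elsewhere. The remaining rows have indeterminates in every column. All the indeterminates are distinct.

Let $T$ be either the set of all $k$ file columns or a set of $k$ node columns, and let $H_T$ be the square matrix left after deleting $T$. A set of rows that includes a full row meets all $n$ columns of $H_T$. Any other set of rows is a sublist $Y$. It meets $|R(Y)|$ columns of $H_T$ in the first case, and at least $|J(Y)|+(|R(Y)|-k)^+$ in the second. By \eqref{eq:hall} and Hall's theorem, the nonzero entries of $H_T$ contain a perfect matching. Different matchings give different monomials, so $\det H_T$ is a nonzero polynomial over $\cF$.

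Multiply these $\binom nk+1$ determinants together with the file entry of each row that comes from a pair. The product is a nonzero polynomial of degree at most $q_0$. By the Schwartz--Zippel lemma \cite{schwartz}, it vanishes at a uniformly random point with probability at most $q_0/|\cF|<1$. Fix a point at which it does not vanish, and define the code by
\[
H\,(X_1,\dots,X_n,W_1,\dots,W_k)^{\mathsf T}=0 .
\]
The node columns form an invertible matrix, so each $X_i$ is a linear function of the files. If $X_T=0$ for a set $T$ of $k$ nodes, then invertibility of $H_T$ forces all the files to be zero. Hence the code is MDS. Finally, the row of a pair $(R,j)$ has a nonzero coefficient on $W_j$, and so expresses $W_j$ in terms of $X_R$. \qed

\subsection{Proof of Theorem~\ref{thm:profile}}
\label{app:profile}
Consider the step for a request $(i,s)$, and let $r=\lambda^{(i)}_{s-1}$. A pair in $E$ has a node set $N_{i'}(s')$ that meets $N_i(s)$ and satisfies $\lambda^{(i')}_{s'-1}\le r$. All of its nodes are therefore within RTT $3r$ of $i$. Since $3r<\rho_i$, fewer than $k$ nodes are that close to $i$. Each node set has more than $k/2$ elements, so any two node sets in $E$ intersect.

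We claim that pairs with intersecting node sets always have different file indices. A new pair can intersect only the other new pairs and those of $E$, and its index differs from all of theirs. Enough indices are available because $2s-k<k$. The claim follows by induction, and it shows that the indices in $E$ are distinct.

Thus, just after the step, the pairs that meet $N_i(s)$ have distinct indices. There are at least $2s-k$ of them, and exactly $2s-k$ if the step added a pair. Their node sets lie within RTT $3r$ of $i$. Any code that realizes the plan therefore has
\begin{equation}
\label{eq:request}
l^{(i)}_{(2s-k)}\le3\lambda^{(i)}_{s-1}\qquad\text{for every request }(i,s).
\end{equation}

We next check the hypothesis of Proposition~\ref{prop:plan}. Given $Y$, let $S_1$ be the node set of its most recently added pair, and let $Y_1$ consist of the pairs of $Y$ that meet $S_1$. All of them existed at the end of the step that added this pair. Hence they have distinct indices, and $|Y_1|\le2|S_1|-k$. Remove $Y_1$ and repeat until $Y$ is exhausted. The sets $S_1,\dots,S_t$ so obtained are disjoint, so the weights $w_a\equiv2$ satisfy (i)--(iii). An MDS code therefore realizes the plan.

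This code has $l^{(i)}_{(m)}\le\rho_i$ for all $i$ and $m$. Let $s=\lceil(k+m)/2\rceil$, so that $k/2<s\le k$ and $2s-k\ge m$. If $(i,s)$ is a request, then \eqref{eq:request} gives \eqref{eq:profile}. Otherwise $\rho_i\le3\lambda^{(i)}_{s-1}$, and \eqref{eq:profile} again holds. \qed

\subsection{Proof of Lemma~\ref{lem:classes}}
\label{app:classes}
Let $i$ and $j$ be clustered. Put $D=\tau(i,j)$, $P=\rho_i+\rho_j$, and $u=|N_i\setminus N_j|/k=|N_j\setminus N_i|/k$. Let
\[
x=\frac1k\sum_{v\in N_i\cap N_j}\tau(i,v),\qquad y=\frac1k\sum_{v\in N_i\cap N_j}\tau(j,v).
\]
A node $v\in N_i\setminus N_j$ has $\tau(i,v)\ge\tau(j,v)-D\ge\rho_j-D$, and symmetrically for $N_j\setminus N_i$. Therefore
\begin{equation}
\label{eq:pair}
x+y\ge(1-u)D,\qquad \frac{\rho_i}{4}>f_i\ge x+u(\rho_j-D)^+,\qquad \frac{\rho_j}{4}>f_j\ge y+u(\rho_i-D)^+ .
\end{equation}

\emph{Case 1: $u\le1/2$.} Adding the inequalities in \eqref{eq:pair} gives $P/4>(1-u)D+u(P-2D)^+$. This forces $D<P/2$, and so
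\begin{equation}
\label{eq:pair2}
P/4>uP+(1-3u)D .
\end{equation}
If $1/3\le u\le1/2$, the right side is at least $uP+(1-3u)P/2=(1-u)P/2\ge P/4$. If $1/4\le u<1/3$, it is at least $uP\ge P/4$. Both are impossible, so $u<1/4$. Now \eqref{eq:pair2} gives $(1-3u)D<(1-4u)P/4\le(1-3u)P/4$, and hence $D<P/4$.

\emph{Case 2: $u>1/2$.} By symmetry and scaling, assume $\rho_i\le\rho_j=1$, and suppose that $D\le0.7$. By \eqref{eq:pair}, $\rho_i>4x+4u(1-D)$. Substituting this in the last inequality of \eqref{eq:pair}, and using $y+4ux\ge x+y\ge(1-u)D$, we get
\[
\frac14>y+4ux+4u^2(1-D)-uD\ge4u^2+(1-2u-4u^2)D\ge1.2u^2-1.4u+0.7\ge\frac7{24}.
\]
The third inequality holds because the coefficient of $D$ is negative. This is a contradiction, so $D>0.7\max\{\rho_i,\rho_j\}$.

Declare $i$ and $j$ equivalent when Case 1 holds. This relation is reflexive and symmetric. If $i$ and $j'$ are both equivalent to $j$, then $|N_i\setminus N_{j'}|\le|N_i\setminus N_j|+|N_j\setminus N_{j'}|<k/2$, so it is also transitive. Its classes satisfy \eqref{eq:near} and \eqref{eq:far}. \qed

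\subsection{Proof of Lemma~\ref{lem:weights}}
\label{app:weights}
\emph{1) Distinct classes.} Let $i\in K$ and $j\in K'$, and put $\xi=\tau(i,v)/\rho_i$ and $\xi'=\tau(j,v)/\rho_j$. By \eqref{eq:far} and the triangle inequality, $\xi+\xi'>0.7$. If $\omega(\xi)$ and $\omega(\xi')$ are both positive, their sum is at most $6.2-6(\xi+\xi')<2$. Otherwise it is at most $2$, since $\omega\le2$. Hence $w_K(v)+w_{K'}(v)\le2$.

\emph{2) Support.} Fix $K$, write $w=w_K$ and $A=A_K$, and choose $c\in K$ with the largest $\rho_c$. If $w(v)>0$, then $\tau(j,v)<\rho_j/2$ for some $j\in K$. By \eqref{eq:near},
\[
\tau(c,v)<(\rho_c+\rho_j)/4+\rho_j/2\le\rho_c .
\]
So $w$ is supported on at most $k-1$ nodes, all of them in $N_c$, and $A\le2(k-1)-k=k-2$.

\emph{3) A scalar inequality.} We claim that
\begin{equation}
\label{eq:scalar}
\big(z+(z-1)^+\big)\xi+2-z\le4\xi\qquad\text{for all }\xi\ge0\text{ and }\omega(\xi)\le z\le2 .
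\end{equation}
The left side is convex in $z$, so it is enough to check the endpoints. At $z=2$, it equals $3\xi$. If $\xi\ge1/2$, the lower endpoint is $z=0$, where it equals $2\le4\xi$. The only other possible endpoint is $z=3.1-6\xi$. There, the right side minus the left side equals
\[
12\xi^2-7.2\xi+1.1\quad\text{if }z\ge1,\qquad\qquad 6\xi^2-5.1\xi+1.1\quad\text{if }z\le1 .
\]
The discriminants are $51.84-52.8<0$ and $26.01-26.4<0$, so both quadratics are positive.

\emph{4) The budget.} Fix $i\in K$. For $v\in N_c$, put
\[
g(v)=\big(w(v)+(w(v)-1)^+\big)d_i(v)+(2-w(v))\rho_i .
\]
Since $\sum_{v\in N_c}(2-w(v))=k-A$, inequality \eqref{eq:budget} is equivalent to
\begin{equation}
\label{eq:budget2}
\sum_{v\in N_c}g(v)\le\sum_{v\in N_i}4\tau(i,v).
\end{equation}
For $v\in N_c\cap N_i$, we have $d_i(v)=\tau(i,v)$. Applying \eqref{eq:scalar} with $\xi=\tau(i,v)/\rho_i$ and $z=w(v)$ gives $g(v)\le4\tau(i,v)$.

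The sets $N_c\setminus N_i$ and $N_i\setminus N_c$ have the same size. By \eqref{eq:near}, each $v'\in N_i\setminus N_c$ satisfies
\[
4\tau(i,v')\ge4\rho_c-4\tau(i,c)>3\rho_c-\rho_i .
\]
It therefore suffices to show that $g(v)\le3\rho_c-\rho_i$ for each $v\in N_c\setminus N_i$. Such a node has $d_i(v)=\rho_i$. If $w(v)\le1$, then $g(v)=2\rho_i\le3\rho_c-\rho_i$.

If $w(v)>1$, then $g(v)=(1+w(v))\rho_i$. Choose $j\in K$ such that $w(v)=\omega(\xi)$ with $\xi=\tau(j,v)/\rho_j$, so that $w(v)\le3.1-6\xi$. We have $\rho_i\le\tau(i,v)<(\rho_i+\rho_j)/4+\xi\rho_j$, which gives $3\rho_i<(1+4\xi)\rho_c$. Hence
\[
g(v)+\rho_i=(2+w(v))\rho_i\le\frac{(5.1-6\xi)(1+4\xi)}{3}\rho_c=\frac{7.26-24(\xi-0.3)^2}{3}\rho_c\le3\rho_c .
\]
This proves \eqref{eq:budget2}, and with it \eqref{eq:budget}. Finally, \eqref{eq:budget} implies $b_i\ge0$. Thus $(k-A)\rho_i\le4kf_i<k\rho_i$, and so $A>0$. \qed

\subsection{Proof of Theorem~\ref{thm:avg}}
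\label{app:avg}
\emph{1) The plan can be realized.} Partition a sublist $Y$ by class. In the part $Y_a$ that comes from a class $K$, let $(S_a,m)$ be the pair with the largest file index, and let $w_a$ be the restriction of $w_K$ to $S_a$. The indices in $Y_a$ are distinct, so $|Y_a|\le m<w_a(S_a)-(k-1)$. Lemma~\ref{lem:weights} supplies the other hypotheses of Proposition~\ref{prop:plan}. Fix an MDS code that realizes the plan. It has $L^{(i)}_{max}=\rho_i$ at every node, and $L^{(i)}_{avg}\le\rho_i\le4f_i$ at every node that is not clustered.

\emph{2) Latency of a clustered node.} Fix a class $K$, and write $w=w_K$ and $A=A_K$. With $P_0=\emptyset$, let
\[
\nu(v_h)=(w(P_h)-k)^+-(w(P_{h-1})-k)^+,
\]
and let $\nu=0$ at nodes of weight zero. Then $0\le\nu\le w$ and $\nu(\cN)=A$. The set $P_h$ determines every file $W_m$ with $m-1<w(P_h)-k$. It thus determines at least $(w(P_h)-k)^+=\nu(P_h)$ files.

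Let $i\in K$ and $e_h=\max_{v\in P_h}d_i(v)$, so that $e_1\le e_2\le\dots\le\rho_i$. If $e_h\le r<\rho_i$, then all of $P_h$ is within RTT $r$ of $i$. So for $0\le r<\rho_i$, at most $k-\sum_{h:\,e_h\le r}\nu(v_h)$ files have latency greater than $r$ at $i$. No file has latency greater than $\rho_i$. Integrating over $r$ gives
\[
kL^{(i)}_{avg}\le(k-A)\rho_i+\sum_h\nu(v_h)e_h .
\]
The nodes are sorted by \eqref{eq:beta}, so $e_h\le\beta(v_h)+b_i/A$. By the definition of $b_i$,
\begin{equation}
\label{eq:reduce}
kL^{(i)}_{avg}\le4kf_i+\sum_v\nu(v)\beta(v).
\end{equation}
It remains to show that the last sum is at most $0$.

\emph{3) Two triangle inequalities.} For $j,j'\in K$ and any node $v$,
\begin{equation}
\label{eq:tri}
d_j(v)\le\tau(j,j')+d_{j'}(v)\qquad\text{and}\qquad\tau(j,j')\le d_j(v)+d_{j'}(v).
\end{equation}
The first follows from the triangle inequality and $\rho_j\le\tau(j,j')+\rho_{j'}$. For the second, \eqref{eq:near} gives $\tau(j,j')<(2\rho_j+\tau(j,j'))/4$. Hence $\tau(j,j')<\rho_j$, and likewise $\tau(j,j')<\rho_{j'}$. This settles the case where $d_j(v)=\rho_j$ or $d_{j'}(v)=\rho_{j'}$. The remaining case is the triangle inequality for $\tau$.

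\emph{4) Averaging.} For each $v$, let $j(v)\in K$ attain the maximum in \eqref{eq:beta}. Draw a node $V$ with distribution $\nu/A$, put $I=j(V)$, and let $I'$ be an independent copy of $I$. Define
\[
\bar\tau=\E\,\tau(I,I'),\qquad \bar d(v)=\E\,d_I(v).
\]
Apply the first inequality of \eqref{eq:tri} with $(j,j')=(j(v),I')$, and the second with $(j,j')=(I,I')$. Taking expectations gives
\begin{equation}
\label{eq:avgtri}
\sum_v\nu(v)\,d_{j(v)}(v)\le A\bar\tau+\sum_v\nu(v)\bar d(v),\qquad\text{and}\qquad \bar\tau\le2\bar d(v)\quad\text{for every }v .
\end{equation}
Let $\gamma(v)=w(v)-\nu(v)+(w(v)-1)^+\ge0$. We have $w(\cN)-\nu(\cN)=k$. Since $w$ is supported on fewer than $k$ nodes, we also have $\sum_v(w(v)-1)^+\ge w(\cN)-k=A$. Thus $\gamma(\cN)\ge k+A\ge2A$, and the second part of \eqref{eq:avgtri} gives $A\bar\tau\le\sum_v\gamma(v)\bar d(v)$. The first part of \eqref{eq:avgtri} and inequality \eqref{eq:budget} now yield
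\[
\sum_v\nu(v)\,d_{j(v)}(v)\le\sum_v\big(w(v)+(w(v)-1)^+\big)\bar d(v)\le\E\,b_I=\sum_v\nu(v)\,\frac{b_{j(v)}}{A}.
\]
This says that $\sum_v\nu(v)\beta(v)\le0$. By \eqref{eq:reduce}, $L^{(i)}_{avg}\le4f_i$ for every $i\in K$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}
Call a set $Q$ of nodes \emph{independent} if $X_Q$ is uniform on $\cA^{|Q|}$. Subsets of independent sets are independent. If $k$ nodes determine all the files, then the map from the files to their contents is a bijection of $\cA^k$, so these nodes are independent. We use two further observations.

\emph{Intersections.} Suppose that $U\cup U'$ is independent, and that $U$ and $U'$ each determine $W_j$. Then $U\cap U'$ determines $W_j$. Indeed, $X_{U\cup U'}$ takes every possible value, and changing the coordinates in $U\setminus U'$ or those in $U'\setminus U$ leaves $W_j$ unchanged. In particular, $U$ and $U'$ cannot be disjoint.

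\emph{Probes.} Take a network with at least $k$ nodes, whose RTTs between distinct nodes lie in $[\epsilon,\Delta]$ with $\epsilon>0$. A \emph{probe} for a set $Q$ of $k-1$ original nodes is a new node at RTT $\Delta$ from the nodes of $Q$, and at RTT $\Delta+\epsilon$ from all other nodes, including other probes. A triangle that contains a probe has two sides in $[\Delta,\Delta+\epsilon]$ and a third in $[\epsilon,\Delta+\epsilon]$, so probes preserve the triangle inequality. They do not change $\lambda^{(i)}_0,\dots,\lambda^{(i)}_{k-1}$ at an original node $i$, and they cannot help it at a latency below $\Delta$. A probe has exactly $k$ nodes within RTT $\Delta$. Hence $Q$ is independent in every worst-case optimal code.

\medskip
\emph{Part (a).} Take $2^k+1$ clusters of $s$ nodes each, with RTT $1$ between clusters and RTT $\epsilon$ inside a cluster, where $0<\epsilon<\min\{1,1/C\}$. Add a probe for every set of $k-1$ of these nodes.

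Suppose that every original node has $l^{(i)}_{(m)}<1$. Then each cluster determines some $m$ files, and two clusters $U,U'$ determine the same $m$ files. With logarithms to base $|\cA|$, the mutual information between $X_U$ and $X_{U'}$ is at least $m$. So $X_{U\cup U'}$ has entropy at most $2s-m<\min\{2s,k-1\}$. This is impossible, because any $\min\{2s,k-1\}$ nodes of $U\cup U'$ are independent. Hence some original node has $l^{(i)}_{(m)}\ge1>C\epsilon\ge C\lambda^{(i)}_{s-1}$. In an MDS code any $k$ nodes are independent, and the same argument applies with $k$ in place of $k-1$.

\medskip
\emph{Part (b).} Let $q\ge2$ be an integer, and put $t=q^2$ and $k=q^t+t+1$. A \emph{block} consists of $q^t$ servers, indexed by $x\in[q]^t$, and $t$ clients $c_1,\dots,c_t$. All $k-1$ of them are storage nodes. The RTT between $c_a$ and server $x$ is $1$ if $x_a\ne1$, and $3$ if $x_a=1$. Two servers or two clients of the same block are at RTT $2$. Take $k+1$ blocks, with RTT $3$ between blocks. This network is metric, since the ends of any path of two unit edges are at RTT at most $2$. Add a probe for every set of $k-1$ of its nodes, with $\epsilon=1$ and $\Delta=3$.

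Fix a worst-case optimal code. In some block, no set of at most $(k-1)/2$ nodes determines a file. Otherwise two blocks would contain such sets for the same file, and these would be disjoint sets with an independent union. Fix such a block. It has $k-1$ nodes, so it is independent.

Suppose that $q$ of its clients have latency below $3$ for the same file. Each uses only nodes of the block. By the intersection property, the file is determined by the nodes at RTT below $3$ from all $q$ clients. The number of these nodes is
\[
t+(1-1/q)^q\,q^t\le t+q^t/e\le(q^t+t)/2=(k-1)/2,
\]
where we used $t\le q^t/4\le(1-2/e)q^t$. This is a contradiction. So each file has latency below $3$ at fewer than $q$ of the $q^2$ clients, and some client $i$ has latency below $3$ for fewer than $k/q$ files.

This client has $(1-1/q)q^t$ nodes at RTT $1$, and $\rho_i=3$. Put $\eta=\delta/9$, and take $q$ so large that $1/q\le\eta$ and $(1-1/q)q^t\ge(1-\eta)k$. Then $l^{(i)}_{(m)}\ge3$ for $m\ge\eta k$, and $\lambda^{(i)}_h=1$ for $1\le h\le(1-\eta)k$. For $m\le(1-\delta)k$, the index $\lceil(k+m)/2\rceil-1$ lies in this range, which proves the claim about $l^{(i)}_{(m)}$. Also $L^{(i)}_{avg}\ge3(1-\eta)$ and $f_i\le1+2\eta$, so $L^{(i)}_{avg}\ge(3-9\eta)f_i=(3-\delta)f_i$.

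\medskip
\emph{Part (c).} Let $B\ge4$ be even, and put $k=B^2$, $s=k/2-1$ and $\epsilon=1/k$. Take $k+k^32^k$ nodes called \emph{hubs}. For every set $Z$ of $s$ hubs, take $M$ \emph{batches}, each made of $B$ clusters of $s$ nodes. We say that these clusters are \emph{attached} to $Z$. The RTT is $\epsilon$ inside a cluster, $1$ between a cluster node and a hub to which its cluster is attached, and $2$ for every other pair. The nodes of a cluster have identical RTTs to all other nodes, and the RTTs not inside a cluster lie in $[1,2]$. So the network is metric.

With $\Delta=2$, add a probe for every set of $k-1$ hubs. For each pair of clusters in the same batch, also add a probe for one set of $k-1$ nodes that contains both clusters.

Let $n_0$ be the number of cluster nodes. The probes of the second kind number $n_0(B-1)/(2s)\le n_0/B$. Choose $M$ so large that the hubs and their probes also number at most $n_0/B$. A cluster node has $kf_i=(s-1)\epsilon+s+4\le k/2+4$, and every other node has $kf_i\le2k$. Hence
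\begin{equation}
\label{eq:lbc}
nk\Lambda\le n_0\,(k/2+4+4k/B).
\end{equation}

Fix a worst-case optimal code. For a cluster node $i$, let $a_i(r)$ be the number of files with latency at least $r$. Then $kL^{(i)}_{avg}\ge a_i(1)+a_i(2)$. Below latency $1$, the node can use only its own cluster. Two clusters of a batch have an independent union, so they determine disjoint sets of files. The mean of $a_i(1)$ over cluster nodes is therefore at least $k-k/B$. With \eqref{eq:lbc}, this gives $L_{avg}\ge(2-\delta)\Lambda$ for large $B$.

Now let the code be scalar linear, and identify each node with its coefficient vector in $\cF^k$. Any $k-1$ hubs are linearly independent, so a subspace of dimension at most $k-2$ contains at most $k-2$ hubs. For $J\subseteq[k]$, let $E_J$ be the span of the unit vectors indexed by $J$. Call $Z$ \emph{good} if
\[
\dim\big(E_J+\operatorname{span}Z\big)=2s+1\qquad\text{for every $J$ with }|J|=s+1 .
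\]
Draw the hubs $z_1,\dots,z_s$ of $Z$ uniformly without replacement. For fixed $J$ and $h$, the space $E_J+\operatorname{span}\{z_1,\dots,z_{h-1}\}$ has dimension at most $2s=k-2$. It therefore contains $z_h$ with probability at most $k/(k^32^k)$. A union bound over $J$ and $h$ shows that at least a fraction $1-1/k$ of the sets $Z$ are good.

Below latency $2$, a cluster node can use only its cluster and the attached set $Z$, which together span a space of dimension at most $2s$. A set of nodes determines $W_j$ exactly when its span contains the $j$th unit vector. If $Z$ is good, the node thus decodes at most $s$ files below latency $2$. The mean of $a_i(2)$ over cluster nodes is then at least $(1-1/k)(k-s)\ge k/2$. Consequently
\[
\frac{L_{avg}}{\Lambda}\ge\frac{3/2-1/B}{1/2+4/k+4/B},
\]
which exceeds $3-\delta$ for large $B$.

\medskip
\emph{Part (d).} In the network of part (c), change every RTT equal to $1$ to $\epsilon$, and omit the probes of the second kind. A cluster node now has $kf_i=(2s-1)\epsilon+4<5$. For large $M$, the hubs and their probes contribute at most $n_0$ to $\sum_ikf_i$, so $nk\Lambda\le6n_0$. The bound on the mean of $a_i(2)$ used only the probes for the hubs, and it still holds. Since $kL^{(i)}_{avg}\ge2a_i(2)$, every worst-case optimal scalar linear code has $nkL_{avg}\ge kn_0$. Hence $L_{avg}\ge k\Lambda/6$. \qed

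\begin{thebibliography}{99}

\bibitem{cadambe} V.~R. Cadambe and S.~Lyu, ``CausalEC: A causally consistent data storage algorithm based on cross-object erasure coding,'' arXiv:2102.13310, 2021.

\bibitem{akc} S.~Acharya, P.~V. Kumar, and V.~R. Cadambe, ``On existence of latency optimal uncoded storage schemes in geo-distributed data storage systems,'' in \emph{Proc. IEEE ISIT}, 2024, pp. 1462--1467. Extended version: arXiv:2405.06641.

\bibitem{tamo} I.~Tamo and A.~Barg, ``A family of optimal locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp. 4661--4676, 2014.

\bibitem{akcPref} S.~Acharya, P.~V. Kumar, and V.~R. Cadambe, ``Latency-optimal file assignment in geo-distributed storage with preferential demands,'' in \emph{Proc. IEEE ITW}, 2025, pp. 644--649. arXiv:2507.12830.

\bibitem{pc} M.~Pathegama and V.~R. Cadambe, ``Latency-optimal geo-distributed storage over structured networks,'' arXiv:2609.05229, 2026.

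\bibitem{akcChrom} S.~Acharya, P.~V. Kumar, and V.~R. Cadambe, ``Chromatic codes for latency optimal geo-distributed storage,'' in \emph{Proc. IEEE ISIT}, 2025.

\bibitem{ko} B.-J. Ko and D.~Rubenstein, ``Distributed self-stabilizing placement of replicated resources in emerging networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~13, no.~3, 2005.

\bibitem{khuller} S.~Khuller, B.~Saha, and K.~K. Sarpatwar, ``New approximation results for resource replication problems,'' in \emph{Proc. APPROX}, 2012.

\bibitem{etesami} S.~R. Etesami, ``Optimal versus Nash equilibrium computation for networked resource allocation,'' arXiv:1404.3442.

\bibitem{edmonds} J.~Edmonds, ``Systems of distinct representatives and linear algebra,'' \emph{J. Res. Nat. Bur. Standards}, vol. 71B, pp. 241--245, 1967.

\bibitem{dau} S.~H. Dau, W.~Song, and C.~Yuen, ``On the existence of MDS codes over small fields with constrained generator matrices,'' arXiv:1401.3807, 2014.

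\bibitem{han} B.~Han, H.~Yildiz, and B.~Hassibi, ``On codes with support-constrained parity checks,'' arXiv:2605.08644, 2026.

\bibitem{sta} D.~B. Shmoys, \'E.~Tardos, and K.~Aardal, ``Approximation algorithms for facility location problems,'' in \emph{Proc. ACM STOC}, 1997, pp. 265--274.

\bibitem{schwartz} J.~T. Schwartz, ``Fast probabilistic algorithms for verification of polynomial identities,'' \emph{J. ACM}, vol.~27, no.~4, pp. 701--717, 1980.

\end{thebibliography}

\end{document}
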